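# Doubly Robust Off-Policy Estimation Breaks the Curse of Horizon Exactly for Quadratic Functionals of the Return

Claude

*Autonomous unpublished manuscript*

## Abstract

The infinite horizon estimator of Tang et al. (2019) for the expected return has a bias that is a product of two nuisance errors, and a variance that is polynomial in the horizon $H$. We determine which other objectives allow both properties. For an objective that averages a continuous functional of the return distribution over initial states, such an estimator exists if and only if the functional has degree at most two. Otherwise $2^{\Theta(H)}$ trajectories are needed, even when the data cover every policy. The lower bound holds for all estimators and all model-free nuisances, whatever their dimension or regularity. It also applies to optimal values and to every continuous nested risk measure other than the mean. Finally, we characterize all targets that have a doubly robust one-step score, and show that Lagrangian duality accounts for all of them.

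## 1 Introduction

Importance sampling over whole trajectories has variance exponential in the horizon. Liu et al. (2018) avoided this *curse of horizon* by weighting single transitions with a ratio of state densities. Tang et al. (2019) combined this ratio with a value function. The bias of their estimator is $\mathbb E[\varepsilon_{\hat w}(s)\varepsilon_{\hat V}(s)]$, the average product of the two errors. They observed that the estimator is the Lagrangian of the linear program for policy evaluation, and proposed this duality as a source of further algorithms.

Lagrangians can also be written for optimal, robust and risk-sensitive values. Their biases contain terms that depend on the value error alone. This does not show that double robustness is impossible, because other nuisances might restore it, as happens in the odds ratio model (Tchetgen Tchetgen et al., 2010). We therefore ask:

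> For which objectives does *some* pair of nuisances give a doubly robust estimator that is free of the curse of horizon?

For functionals of the return distribution, the answer is decided by their degree. Expected utilities are doubly robust with a value-type nuisance and a weight. Quadratic functionals, such as mean–variance and Gini deviation, are also doubly robust, but neither nuisance can be of value type. All other functionals, including CVaR and entropic risk, require exponentially many trajectories. The horizon is the cause: with exponentially many trajectories, every continuous functional can be estimated doubly robustly.

Technically, we join two different MDPs by a coupling with *signed* weights. The coupling turns into two populations whose trajectories look alike, whichever nuisances are used. Such couplings also give a converse to the duality theorem of Tang et al.

## 2 Background

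**Infinite Horizon Problems.** A *problem* $M$ is a finite MDP $\langle\mathcal S,\mathcal A,r,T,\mu_0\rangle$ with $r\in[0,1]$, together with a target policy $\pi$ and a behavior policy $\pi_0$. The number of states is unrestricted. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. We write $d_\pi$ for the normalized discounted state density, $w=d_\pi/d_{\pi_0}$, and $\omega_t=\pi(a_t|s_t)/\pi_0(a_t|s_t)$.

A problem is *$(B,C)$-covered* if $\pi_0\ge1/B$ and $d_{\pi'}\le Cd_{\pi_0}$ for every policy $\pi'$. The normalized return is $G=(1-\gamma)\sum_t\gamma^tr_t$, and $\eta(s)$ is its law under $\pi$ when $s_0=s$.

**Nuisances and Objectives.** A map $\phi:\tilde{\mathcal S}\to\mathcal S$ between two problems is a *homomorphism* if it preserves $r,\pi,\pi_0$ and

$$\sum_{\tilde t\in\phi^{-1}(t)}\tilde T(\tilde t|\tilde s,a)=T(t|\phi(\tilde s),a).\tag{1}$$

It is a *splitting* if it is also onto and there are weights $c>0$, summing to one on each fibre, with

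$$\tilde\mu_0(\tilde s)=c(\tilde s)\mu_0(\phi(\tilde s)),\qquad\sum_{\tilde s\in\phi^{-1}(s)}c(\tilde s)\tilde T(\tilde t|\tilde s,a)=c(\tilde t)\,T(\phi(\tilde t)|s,a).\tag{2}$$

Thus a splitting replaces each state by copies that have the same future and the same past. The *union* $\lambda M_1\oplus(1-\lambda)M_2$ places two problems side by side and starts in $M_1$ with probability $\lambda\in(0,1)$.

**Definition 1.** A (model-free) *nuisance* $f$ assigns to each problem a function $f^M$ from its states to an arbitrary set. We require that $f^{\tilde M}=f^M\circ\phi$ for every splitting, and that $f$ is computed separately on the two parts of a union. A nuisance is of *value type* if $f^{\tilde M}=f^M\circ\phi$ for every homomorphism. An *objective* is a real nuisance $v$ of value type, and its target is $R=\mathbb E_{s\sim\mu_0}[v(s)]$.

Value functions, $Q$-functions, return distributions and density ratios are nuisances, and so is any collection of them. What the definition excludes is referring to states by name, as a transition table does.

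**Double Robustness.** An estimator receives $\mathcal S,\pi,\pi_0$, guesses $\hat f,\hat g$ of two nuisances, and $n$ independent infinite trajectories of $\pi_0$.

**Definition 2.** The guesses are *half right* if the states can be divided into parts, none reachable from another, such that on each part at least one guess is exact. Let $N(\epsilon)$ be the least $n$ for which some nuisances and some estimator achieve $\mathbb E|\hat R-R|\le\epsilon$ on all $(B,C)$-covered problems with discount $\gamma$, for all half right guesses. Define $N_{\rm val}(\epsilon)$ in the same way, with $f$ required to be of value type.

A bias that is an average of products of errors vanishes for half right guesses. Any analogue of the theorem of Tang et al. therefore meets this definition. For estimators that average a formula over trajectories, the definition follows from the ordinary requirement, in which one guess is exact everywhere (Corollary 1).

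## 3 Doubly Robust Objectives

### 3.1 Functionals of the Return

Let $v(s)=\rho(\eta(s))$, where $\rho$ is a weakly continuous functional of laws on $[0,1]$. Call $\rho$ *linear* if $\rho(\eta)=\int\varphi\,d\eta$ for a continuous $\varphi$. Call it *quadratic* if $\rho(\eta)=u(\eta,\eta)$ for a continuous symmetric kernel $u$, where $u(\eta_1,\eta_2)=\iint u\,d\eta_1d\eta_2$.

We call a sample complexity *polynomial* if it is at most $K_\epsilon BC^2H^2$ for every $\epsilon>0$. We call it *exponential* if there are $\epsilon_0,c,K>0$ such that it is at least $2^{cH}$ for $\epsilon\le\epsilon_0$, $B=2$, $C=KH$ and all large $H$. Constants may depend on the objective.

**Theorem 1 (Classification).** *The sample complexities are as follows.*

| $\rho$ | $N$ | $N_{\rm val}$ |
|---|---|---|
| linear | polynomial | polynomial |
| quadratic, not linear | polynomial | exponential |
| not quadratic | exponential | exponential |

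*In every case, $N\le N_{\rm val}\le K_\epsilon B^{K_\epsilon H}$.*

The variance and the Gini deviation $\mathbb E|G-G'|$ belong to the second row. CVaR, entropic risk, the standard deviation and the third central moment belong to the third, as one sees on Bernoulli laws.

**Bias Reduction for Quadratic Objectives.** Suppose $u$ is $\Lambda$-Lipschitz in each argument. Put $\varphi_s(x)=\int u(x,y)\,\eta(s)(dy)$ and $G_t=(1-\gamma)\sum_{k<t}\gamma^kr_k$. The density ratio is replaced by a weight whose values are functions on $[0,1]$:

$$W(s)(x)=\frac1{d_{\pi_0}(s)}\sum_{t\ge0}\mathbb E_\pi\Big[\mathbf 1\{s_t=s\}\big(\varphi_{s_0}(G_t+\gamma^tx)-\varphi_{s_0}(G_t)\big)\Big],\tag{3}$$

with $W(s)=0$ if $d_{\pi_0}(s)=0$. Take $f=g=(\eta,W)$, with guesses $\hat f=(\eta_1,W_1)$ and $\hat g=(\eta_2,W_2)$. Writing $\langle\cdot,\cdot\rangle$ for integration, define

$$\delta_t(\hat W,\hat\eta)=\omega_t\big\langle\hat W(s_t)((1-\gamma)r_t+\gamma\,\cdot),\ \hat\eta(s_{t+1})\big\rangle-\big\langle\hat W(s_t),\hat\eta(s_t)\big\rangle .$$

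The estimator is the average over trajectories of

$$Y=u(\eta_1(s_0),\eta_2(s_0))+(1-\gamma)\sum_t\gamma^t\big[\delta_t(W_2,\eta_1)+\delta_t(W_1,\eta_2)\big].\tag{4}$$

Let $\mathcal T\hat\eta(s)$ be the law of $(1-\gamma)r(s,a)+\gamma X$, where $a\sim\pi(\cdot|s)$, $s'\sim T(\cdot|s,a)$ and $X\sim\hat\eta(s')$.

**Theorem 2 (Bias and Variance).** *On a $(B,C)$-covered problem,*

$$\mathbb EY-R=\mathbb E_{\mu_0}\big[u(\eta_1-\eta,\eta_2-\eta)\big]+\mathbb E_{d_{\pi_0}}\big[\langle W_2-W,\mathcal T\eta_1-\eta_1\rangle+\langle W_1-W,\mathcal T\eta_2-\eta_2\rangle\big].$$

*The true weight satisfies $|W|\le\Lambda HC$. If $W_1$ and $W_2$ do too, then $\sqrt{\operatorname{Var}Y}\le\|u\|_\infty+4\Lambda HC\sqrt B$.*

Each term of the bias multiplies an error of $\hat f$ by an error of $\hat g$.

### 3.2 A Lower Bound for General Objectives

A *test* is a small decision problem followed by long lanes. There are two actions. The target always takes action 1, and $\pi_0$ is uniform.

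- The *prefix* consists of a root and possibly some children. Each of its state–action pairs either moves from the root to the children by a fixed law, or is an *exit*.
- Each of the $m$ exits has its own finite set of lanes and its own vectors $\bar p,e$. It enters lane $j$ with probability $p_\theta(j)=\bar p(j)+\theta e(j)$. The parameter $\theta\in[-3,3]$ is common to all exits, and $p_\theta(j)\ge p_*>0$ throughout.
- Lane $j$ has states $(1,j),\dots,(L,j)$. Action 1 advances, and leads from $(L,j)$ to an absorbing state $z_j$ with reward $r_j$. Action 0 leads to an absorbing sink. All other rewards are zero.

Let $h(\theta)$ be the value of the objective at the root, and set

$$\Delta_2=h(3)-2h(0)+h(-3),\qquad\Delta_3=h(3)-3h(1)+3h(-1)-h(-3).$$

**Theorem 3 (Lower Bound).** *Fix an objective and a test. Let $\gamma\ge1/2$ and $n\le2^{L-1}$. For any nuisances $f,g$ and any estimator, there are a $(2,18mL/p_*^2)$-covered problem and half right guesses such that*

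$$\mathbb E|\hat R-R|\ge p_*^2|\Delta_3|/544 .$$

*If $f$ is of value type, the same holds with $\Delta_2$ in place of $\Delta_3$.*

**Nested and Optimal Values.** Let $\rho$ be a monotone, translation equivariant functional of compactly supported laws, with $\rho(\delta_0)=0$. Assume it is weakly continuous on laws on $[0,1]$. Its *nested value* is the unique solution of

$$v(s)=\rho\big(\text{law of }(1-\gamma)r(s,a)+\gamma v(s')\big),\qquad a\sim\pi(\cdot|s),\ s'\sim T(\cdot|s,a).$$

Nested CVaR, a common form of robust value, is an example. The *optimal value* at temperature $\tau\ge0$ is

$$v(s)=\max_{\pi'}\ (1-\gamma)\,\mathbb E_{\pi'}\Big[\sum_t\gamma^t\Big(r_t-\tau\log\frac{\pi'(a_t|s_t)}{\pi_0(a_t|s_t)}\Big)\,\Big|\,s_0=s\Big].$$

**Theorem 4.** *I) For a nested value, $N$ is polynomial if $\rho$ is the mean on $[0,1]$, and exponential otherwise.*

*II) For the optimal value at any fixed temperature $\tau\ge0$, $N$ is exponential.*

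The product bias therefore does not pass from the linear program for evaluation to the one for control, and no change of nuisances repairs this at polynomial cost.

**Corollary 1.** *Take an objective for which $N$ is exponential in Theorem 1 or 4. Let $Y$ be a function of the actions, rewards, ratios $\omega_t$ and guess values along one trajectory. Suppose $\mathbb EY=R$ whenever one guess is exact at all states. Then, for constants $c,K>0$ and all large $H$, $\operatorname{Var}Y\ge2^{cH}$ on some $(2,KH)$-covered problem with one exact guess.*

## 4 From Double Robustness to Lagrangian Duality

We now allow any target $R(M)$ that is unchanged by splittings, and study estimators of the form used by Tang et al. In this section all problems are *positive*, meaning $T>0$ and $\pi_0>0$.

Call $x=(a,r,\omega)$ the *mark* of a transition. Put $\nu=d_{\pi_0}$, and let $P(s,x,t)$ be the law of a transition under $\pi_0$ from $s\sim\nu$. A *one-step score* is a pair of functions $(F_0,F)$. Its expectation is

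$$\mathcal L=\sum_s\mu_0(s)F_0(\hat f(s),\hat g(s))+\sum_{s,x,t}P(s,x,t)\,F\big(x;\hat f(s),\hat g(s),\hat f(t),\hat g(t)\big).$$

The score is *doubly robust* if $\mathcal L=R$ whenever $\hat f=f^M$ or $\hat g=g^M$. It is *Lagrangian* if

$$F(x;\alpha,\beta,\alpha',\beta')=F_1(x;\alpha,\beta)+F_2(x;\alpha',\beta')+F_3(x;\alpha',\beta)+F_4(x;\alpha,\beta').\tag{5}$$

To explain the name, encode each guess by a point mass at every state. Under (5), $\mathcal L$ is bilinear in the two encodings, so it extends to finitely supported signed measures of unit mass. Double robustness then makes the true nuisances a saddle point. They are primal and dual solutions of a linear program with value $R$.

On $L^2(\nu)$, let $(P_x\varphi)(s)=\sum_tP(s,x,t)\varphi(t)/\nu(s)$, with adjoint $P_x^*$. The *type* of a state is

$$\chi(s)=\big(\mu_0(s)/\nu(s),\ (P_x1(s))_x,\ (P_x^*1(s))_x\big),$$

and $E_\chi$ is multiplication by the indicator of type $\chi$. Call the operators $P_x,P_x^*,E_\chi$ *letters*. The *walk statistics* $\Omega(M)$ are the numbers $\langle1,X_1\cdots X_k1\rangle_\nu$, one for each word in these letters. They describe walks that may follow transitions forward or backward.

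**Theorem 5.** *I) Every doubly robust one-step score has the form (5) on true nuisance values. Precisely, for any positive $M,M'$ and any mark $x$, it has this form as $\alpha,\alpha'$ range over values of $f^M$ and $\beta,\beta'$ over values of $g^{M'}$, with $\alpha,\beta$ taken at states that emit $x$.*

*II) A target has a doubly robust one-step score for some nuisances if and only if it is a function of $\Omega(M)$. In that case it has one that is Lagrangian everywhere.*

**Remark.** This explains the degree in Theorem 1. A walk through the initial state has two ends, so it can carry two independent futures but not three. Part II is an existence statement and includes no variance bound.

## 5 Related Work

**Off-Policy Value Evaluation.** Jiang and Li (2016) introduced trajectory-wise doubly robust evaluation. Estimators that use density ratios were developed by Tang et al. (2019), Uehara et al. (2020) and Kallus and Uehara (2022), and recently without completeness assumptions by van der Laan and Kallus (2026). These works concern the expected return. Chandak et al. (2021) and Huang et al. (2022) estimate the return distribution pooled over initial states, which is a family of linear targets. Bennett et al. (2024) give orthogonal estimators of robust values. Rowland et al. (2019) classify the expected statistics that dynamic programming computes exactly. Their boundary differs from ours, since the third central moment can be computed exactly.

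**Existence of Doubly Robust Estimators.** Robins and Rotnitzky (2001), Chernozhukov et al. (2022) and Ying (2024) give conditions for double robustness with given nuisances. Rotnitzky et al. (2021) characterize parameters whose bias is a product of two functions of the same covariates. Jin and Syrgkanis (2025) show that a squared error term can be unavoidable for a given regression and its weight. Our lower bound ranges over all model-free nuisances and arises from the horizon.

**Techniques.** Conditions (1) and (2) are ordinary and exact lumpability (Buchholz, 1994), with weights. Hiding latent states among many copies follows Foster et al. (2022) and Jia et al. (2024). Moment matching follows Lepski et al. (1999). Newey and Robins (2018) use two separate fits to obtain product biases for functionals of degree two. The link between walk counts and signed intertwining matrices is due to Dell et al. (2018) and Grohe et al. (2022), for graphs.

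## 6 Conclusion

For continuous functionals of the return, double robustness is compatible with polynomial dependence on the horizon exactly up to degree two. Among continuous nested risk measures only the mean qualifies, and optimal values do not.

Two settings lie outside these lower bounds. With a single initial state, one can estimate the return distribution and then apply $\rho$. One can also give up the product bias and try to test which guess is right everywhere, which is a model selection problem. The best dependence on $H$ and $C$ for quadratic objectives remains open.

# Appendix

## A Proof

### A.1 Two Basic Facts

**Splittings.** Run $\pi$ or $\pi_0$ in a splitting. By (1), the projected trajectory has its law in $M$. By (2) and induction on $t$, given the projected history up to time $t$, the current copy has law $c$ on its fibre. Hence the numerator and denominator of (3) are both multiplied by $c(\tilde s)$. In a union, both are multiplied by the weight of the part. So $W$ is a nuisance, and the same argument applies to $w$.

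**Finite Differences.** A continuous function on an open convex set, all of whose $k$th differences along segments vanish, is a polynomial of degree less than $k$. Indeed, its mollifications have vanishing $k$th directional derivatives, so they are such polynomials, and they converge to it locally uniformly.

### A.2 Proof of Theorem 2

Each $\varphi_s$ is $\Lambda$-Lipschitz, so (3) converges absolutely and $|W(s)|\le\Lambda Hw(s)\le\Lambda HC$.

For a guess $\hat\eta$, put $b_t=\mathbb E_\pi\langle\varphi_{s_0}(G_t+\gamma^t\,\cdot),\hat\eta(s_t)\rangle$. By the Markov property, $b_{t+1}$ is the same expression with $\mathcal T\hat\eta$ in place of $\hat\eta$. Also $b_t\to\mathbb E_\pi\varphi_{s_0}(G)$. Since $\mathcal T\hat\eta(s)-\hat\eta(s)$ has total mass zero,

$$\mathbb E_{d_{\pi_0}}\langle W,\mathcal T\hat\eta-\hat\eta\rangle=\sum_t(b_{t+1}-b_t)=\mathbb E_{s\sim\mu_0}\langle\varphi_s,\eta(s)-\hat\eta(s)\rangle.\tag{6}$$

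Conditioning on $s_t$ in (4) gives

$$\mathbb EY=\mathbb E_{\mu_0}u(\eta_1,\eta_2)+\mathbb E_{d_{\pi_0}}\big[\langle W_2,\mathcal T\eta_1-\eta_1\rangle+\langle W_1,\mathcal T\eta_2-\eta_2\rangle\big].$$

With $e_i=\eta_i-\eta$, expand

$$u(\eta_1,\eta_2)=u(\eta,\eta)+u(\eta,e_1)+u(\eta,e_2)+u(e_1,e_2).$$

By (6), $\mathbb E_{\mu_0}u(\eta,e_i)=-\mathbb E_{d_{\pi_0}}\langle W,\mathcal T\eta_i-\eta_i\rangle$. This proves the bias formula.

Finally, $|\delta_t|\le(\omega_t+1)\Lambda HC$ and $\mathbb E(\omega_t+1)^2\le B+3\le4B$. Minkowski's inequality gives the variance bound. ∎

### A.3 Proof of Theorem 3

**Step 1: Two base problems.** Let $\theta$ equal $-3$ or $1$ with probabilities $\frac14,\frac34$. Independently, let $\theta'$ equal $-1$ or $3$ with probabilities $\frac34,\frac14$. Both have mean $0$ and second moment $3$.

The problem $M$ has one copy of the prefix for each value of $\theta$, and the copies share the lanes. It has one more state $o$, with zero reward. From $o$, either action picks an exit and a level $\ell\le L$ uniformly, draws $j\sim\bar p$, and moves to $(\ell,j)$. The initial state is $o$ with probability $\frac12$, and otherwise the root indexed by $\theta$.

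Define $M'$ in the same way from $\theta'$. An objective depends only on the states reachable from $s$, because their inclusion is a homomorphism. Therefore

$$|R(M)-R(M')|=\tfrac12|\mathbb Eh(\theta)-\mathbb Eh(\theta')|=|\Delta_3|/8 .$$

**Step 2: A signed coupling.** Put $\kappa=1+\theta\theta'/3$. For lanes $j,j'$ of the same exit, define

$$Z(j,j')=\big[\kappa\bar p(j)+(\theta+\theta')e(j)\big]\mathbf 1_{j=j'}+\theta'\Big(\frac{\theta^2}3-1\Big)e(j)\bar p(j')+\theta\Big(\frac{\theta'^2}3-1\Big)\bar p(j)e(j').$$

Using $\sum_j\bar p(j)=1$, $\sum_je(j)=0$ and the two moments, we obtain

$$\sum_{j'}Z=\kappa\,p_\theta(j),\qquad\sum_jZ=\kappa\,p_{\theta'}(j'),\tag{7}$$

$$\mathbb E[Z\mid\theta]=p_\theta(j)\mathbf 1_{j=j'},\qquad\mathbb E[Z\mid\theta']=p_{\theta'}(j')\mathbf 1_{j=j'}.\tag{8}$$

Since $|e(j)|\le\frac13$, $|\kappa|\le2$ and $|\theta+\theta'|\le4$, we have $|Z|\le2+\frac43+2+2<8$. Set $\sigma_0=p_*^2/8$.

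**Step 3: Splittings on a common state space.** For $\sigma\in\{0,\sigma_0\}$ we define problems $A_\sigma$ and $A'_\sigma$. All four have the same states, which we call *colors*:

- a copy of the prefix for each pair $(\theta,\theta')$;
- lane states $(\ell,j,j')$, for $j,j'$ belonging to the same exit;
- the states $o$, $z_j$ and the sink.

The initial state is $o$ with probability $\frac12$. Otherwise it is the root $(\theta,\theta')$, with conditional probability $\Pr(\theta)\Pr(\theta')(1+\sigma\kappa)/(1+\sigma)$. An exit of copy $(\theta,\theta')$ enters lane $(j,j')$ with probability

$$\frac{p_\theta(j)p_{\theta'}(j')+\sigma Z(j,j')}{1+\sigma\kappa}.\tag{9}$$

These numbers are positive by the choice of $\sigma_0$, and sum to one by (7). The state $o$ picks an exit and a level uniformly, and then picks lane $(j,j')$ with probability

$$\frac{\bar p(j)\bar p(j')+\sigma\bar p(j)\mathbf 1_{j=j'}}{1+\sigma}.\tag{10}$$

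Moves within prefixes and lanes are as before. The only difference between $A_\sigma$ and $A'_\sigma$ is that lane $(j,j')$ ends in $z_j$ in $A_\sigma$, and in $z_{j'}$ in $A'_\sigma$.

Let $\phi$ erase the primed indices and $\phi'$ erase the unprimed ones. We claim that $\phi:A_\sigma\to M$ is a splitting. Condition (1) follows from (7) and (10). For (2), take

$$c=\frac{\Pr(\theta')(1+\sigma\kappa)}{1+\sigma}\ \text{ on prefixes},\qquad c(\ell,j,j')=\frac{\bar p(j')+\sigma\mathbf 1_{j=j'}}{1+\sigma},$$

and $c=1$ elsewhere. By (8), the $c$-weighted sum of (9) over $\theta'$ equals $p_\theta(j)\,c(1,j,j')$. This is (2) at the exits. Expression (10) equals $\bar p(j)\,c(\ell,j,j')$, which is (2) at $o$. Every other move either keeps the erased index and its weight, or enters a state with a single copy. The initial distribution satisfies (2) by construction. This proves the claim, and by symmetry $\phi':A'_\sigma\to M'$ is a splitting.

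In all four problems use the guesses

$$\hat f=f^M\circ\phi,\qquad\hat g=g^{M'}\circ\phi'.$$

Then $\hat f$ is exact on $A_\sigma$ and $\hat g$ is exact on $A'_\sigma$. Moreover $R(A_\sigma)=R(M)$ and $R(A'_\sigma)=R(M')$.

**Step 4: Two populations.** With $\lambda=(1+\sigma_0)/(2+\sigma_0)$, let

$$U_1=\lambda A_{\sigma_0}\oplus(1-\lambda)A'_0,\qquad U_2=\lambda A'_{\sigma_0}\oplus(1-\lambda)A_0 .$$

The guesses are half right in both. As $\sigma_0\le\frac18$,

$$|R(U_1)-R(U_2)|=\frac{\sigma_0}{2+\sigma_0}\cdot\frac{|\Delta_3|}8\ge\frac{p_*^2|\Delta_3|}{136}.\tag{11}$$

We compare the sequences of colors, actions and rewards under $U_1$ and $U_2$. A trajectory that starts at a root has the same law in both until it passes the end of a lane. This event has probability $2^{-L}$.

A trajectory that starts at $o$ has exactly the same law in both. If it enters a lane with $j=j'$, the endpoint is $z_j$ in either part. If $j\ne j'$, then (10) and the identity $\lambda/(1+\sigma_0)=1-\lambda$ show that it is equally likely to be in either part. The endpoint is then $z_j$ or $z_{j'}$ with equal probability, under both $U_1$ and $U_2$.

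Hence the laws of $n$ color trajectories differ by at most $n2^{-L-1}\le\frac14$ in total variation.

**Step 5: Hiding the parts.** Replace every state of $U_i$ by $k$ copies. A copy is chosen uniformly when the state is first entered, and copies of absorbing states remain absorbing. This is a splitting of each part, so the guesses stay half right and $R$ is unchanged.

Each color now has $2k$ states. Label them by a uniformly random bijection with $\{\text{color}\}\times\{1,\dots,2k\}$. The state space, policies and guesses given to the estimator are then the same for both $i$ and all labelings.

A trajectory enters at most $L+3$ states. Given the parts and colors, the probability that two trajectories share a state is at most $n^2(L+3)/k$. When none do, the labels seen within each color are uniformly random distinct labels, whatever the parts.

So for large $k$, the two laws of the data, averaged over labelings, differ by at most $\frac12$ in total variation. The two average risks then sum to at least half of the gap in (11). Some $i$ and some labeling give risk at least $p_*^2|\Delta_3|/544$.

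**Step 6: Coverage.** Work within one part and fix any policy. Its density ratio is at most $2$ on the prefixes and at $o$. Under $\pi_0$, each lane state is occupied at time 1 with probability at least

$$b=\frac{p_*^2}{2(1+\sigma_0)mL}.$$

No policy visits a lane state twice, so the ratio there is at most $1/(\gamma b)$. Each absorbing state is reached by time 2 with probability at least $b/2$, through a state $(L,j,j)$. Its ratio is therefore at most $2/(\gamma^2b)\le18mL/p_*^2$. Step 5 divides both densities equally among the copies, so these bounds persist.

**Step 7: Nuisances of value type.** Instead let $\theta=\pm3$ with equal probability, $\theta'=0$, $\kappa=1$, and

$$Z(j,j')=\bar p(j)\mathbf 1_{j=j'}+\theta e(j)\bar p(j').$$

Both identities in (7) and the second identity in (8) still hold. So $\phi'$ is a splitting, and $\phi$ is a homomorphism that carries the initial distribution to that of $M$. Since $f$ is of value type, $\hat f$ is still exact on $A_\sigma$. Now $|R(M)-R(M')|=|\Delta_2|/4$, and Steps 4–6 apply unchanged. ∎

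### A.4 Proof of Theorem 1

**Polynomial Bounds.** If $\rho$ is quadratic, approximate $u$ uniformly within $\epsilon/2$ by a symmetric Lipschitz kernel. Replace any guess $W_i(s)$ whose supremum norm exceeds $\Lambda HC$ by zero. This leaves exact guesses unchanged. On a part where one guess is exact, all three products in Theorem 2 vanish. The variance bound gives $N\le K_\epsilon BC^2H^2$.

If $\rho$ is linear, approximate $\varphi$ in the same way and put $\varphi_s=\varphi$ in (3). Take $f=\eta$, which is of value type, and $g=W$. Use

$$Y=\langle\varphi,\hat\eta(s_0)\rangle+(1-\gamma)\sum_t\gamma^t\delta_t(\hat W,\hat\eta).$$

By (6), the bias is $\mathbb E_{d_{\pi_0}}\langle\hat W-W,\mathcal T\hat\eta-\hat\eta\rangle$, and the variance is bounded as before. For $\varphi(x)=x$ and $\hat W(s)(x)=H\hat w(s)x$, this is the estimator of Tang et al. with constant normalization.

**Exponential Lower Bounds.** Suppose that for every finite set $\{x_j\}\subset[0,1)$, the map $p\mapsto\rho(\sum_jp_j\delta_{x_j})$ has degree at most two on the open simplex. By continuity it is a quadratic form on the closed simplex. Its matrix must be given by

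$$u(x,y)=2\rho\big(\tfrac12\delta_x+\tfrac12\delta_y\big)-\tfrac12\rho(\delta_x)-\tfrac12\rho(\delta_y).\tag{12}$$

This kernel is continuous, and these laws are weakly dense, so $\rho$ is quadratic.

Thus, if $\rho$ is not quadratic, A.1 provides points $x_j\le1-\delta$, for some $\delta>0$, and a segment $p_\theta$ in the open simplex with nonzero third difference. Take a test whose prefix is a single root, with both actions exiting according to $p_\theta$. Set

$$L+1=\lfloor\delta H\rfloor,\qquad r_j=x_j/\gamma^{L+1}.$$

Then $r_j\le1$, because $\gamma^{L+1}\ge1-\delta$. The return through lane $j$ is $x_j$, so $\Delta_3$ is a nonzero constant independent of $H$. Theorem 3 shows that $N$ is exponential.

If $\rho$ is not linear, the same argument with second differences shows that $N_{\rm val}$ is exponential.

**Exponential Upper Bound.** By compactness, there is $\delta\in(0,1)$ such that $\rho$ changes by at most $\epsilon/3$ between laws at Wasserstein distance at most $\delta$. Let $k=\lceil H\log(1/\delta)\rceil$. Let $f(s)=g(s)$ be the law of $G_k$ given $s_0=s$, which is within distance $\delta$ of $\eta(s)$.

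Write $p=\hat f(s_0)$ and $q=\hat g(s_0)$. If their total variation distance is at most $\delta$, put $Y=\rho(p)$. Otherwise choose a set $E$ with $q(E)-p(E)>\delta$, and put

$$Y=\rho(p)+\big(\rho(q)-\rho(p)\big)\,\frac{\omega_0\cdots\omega_{k-1}\mathbf 1\{G_k\in E\}-p(E)}{q(E)-p(E)}.$$

Given $s_0$, this has mean $\rho(p)$ if $p$ is exact, and mean $\rho(q)$ if $q$ is exact. The total bias is at most $2\epsilon/3$, and the variance is $O(\|\rho\|_\infty^2B^k/\delta^2)$. ∎

### A.5 Proofs of Theorem 4 and Corollary 1

**Part I.** For the mean, the nested value is the expected return, and Theorem 1 applies. If $\rho$ is not quadratic, use the test of A.4. Its lanes are deterministic under $\pi$, so $h$ is the same as there.

Suppose $\rho$ is quadratic but is not the mean. By (12) and translation equivariance,

$$u(x,y)=\tfrac12(x+y)-D(|x-y|),$$

where $D$ is continuous, $D(0)=0$, and $D(x_*)\ne0$ for some $x_*\in(0,1)$.

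Let the root move to two children with equal probability. Each exit of a child has two lanes, with payoffs $0$ and $x_*/\gamma^{L+1}$, where $L+1=\lfloor(1-x_*)H\rfloor$. A child that enters the second lane with probability $p$ has value

$$\xi(p)=px_*-2D(x_*)p(1-p).$$

If the two children use $p$ and $p'$, the root has value

$$\tfrac\gamma2\big(\xi(p)+\xi(p')\big)-\tfrac12D\big(\gamma|\xi(p)-\xi(p')|\big).$$

We claim that $Q(p,p')=D(|\xi(p)-\xi(p')|)$ is not a polynomial of degree at most two. If it were, then being symmetric and zero on the diagonal, it would be a multiple of $(p-p')^2$. The multiple would be $Q(1,0)=D(x_*)\ne0$. Then $|\xi(p)-\xi(p')|$ would determine $|p-p'|$. This is false, because $|\xi'|$ takes different nonzero values on $(0,1)$.

By A.1, $Q$ has a nonzero third difference along some segment in $(0,1)^2$. Use this segment as the test. The first term of the root value is quadratic in $\theta$, so $\Delta_3$ converges to a nonzero limit as $\gamma\to1$. Theorem 3 applies.

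**Part II.** Let $\delta=1/(2+2\tau)$ and $L+1=\lfloor\delta H\rfloor$. The prefix is a root with two exits. Each has two lanes, with payoffs $0$ and $1$. The paying lane is entered with probability $\frac12+\frac\theta8$ under one action, and $\frac58$ under the other.

A lane with payoff $0$ has value $0$. The first state of a paying lane has value $y\ge\gamma^L-\tau(1-\gamma^L)\log2\ge\frac12$. Up to an error of at most $\tau/H$,

$$h(\theta)=\gamma y\max\big\{\tfrac12+\tfrac\theta8,\ \tfrac58\big\}.$$

Hence $\Delta_3\ge\gamma/8-8\tau/H$, and Theorem 3 applies with $p_*=\frac18$. ∎

**Corollary 1.** The hard problem in Theorem 3 has two parts. Each is covered and has one exact guess. So $Y$ is unbiased on each part, and therefore on their union. Applying Theorem 3 to the average of $n=2^{L-1}$ copies of $Y$ shows that its variance on the union is at least a constant times $2^L$. This variance exceeds the larger of the variances on the two parts by at most $(R(M)-R(M'))^2/4$, which is bounded. ∎

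### A.6 Proof of Theorem 5

**Part I.** Fix a positive $M$ and a transition $(s,a,t)$ with mark $x$. Split every state into four copies, numbered $0$ to $3$ and entered uniformly. For $i,j\in\{0,1\}$, add $\sigma(-1)^{i+j}$ to the probability of moving from $(s,i)$ to $(t,j+2)$ under $a$. For small $|\sigma|$ this is still a positive splitting with weights $\frac14$, so the state density and $R$ do not depend on $\sigma$.

Take $\hat f$ exact. Let $\hat g(s,i)=\beta_i$ and $\hat g(t,j+2)=\beta'_j$ be arbitrary. Since $\mathcal L=R$ for all small $\sigma$,

$$\sum_{i,j}(-1)^{i+j}F\big(x;f^M(s),\beta_i,f^M(t),\beta'_j\big)=0 .$$

So mixed differences in $(\beta,\beta')$ vanish. The same argument in $M'$ shows that mixed differences in $(\alpha,\alpha')$ vanish. On the stated product set, expand $F$ into its mixed differences around a base point. Every term containing both $\alpha,\alpha'$ or both $\beta,\beta'$ is zero, which leaves (5).

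**Two Forms of the Lagrangian.** For a type $\chi=(\chi_0,(\chi_x^+)_x,(\chi_x^-)_x)$, put

$$K_\chi(\alpha,\beta)=\chi_0F_0(\alpha,\beta)+\sum_x\big[\chi_x^+F_1(x;\alpha,\beta)+\chi_x^-F_2(x;\alpha,\beta)\big].$$

Under (5), we may group the terms of $\mathcal L$ by the state at which $\hat g$ is read, or by the state at which $\hat f$ is read:

$$\mathcal L=\sum_s\nu(s)\Big\{K_{\chi(s)}(\hat f(s),\hat g(s))+\sum_x\big[P_xF_3(x;\hat f(\cdot),\hat g(s))+P_x^*F_4(x;\hat f(\cdot),\hat g(s))\big](s)\Big\},\tag{13}$$

$$\mathcal L=\sum_s\nu(s)\Big\{K_{\chi(s)}(\hat f(s),\hat g(s))+\sum_x\big[P_x^*F_3(x;\hat f(s),\hat g(\cdot))+P_xF_4(x;\hat f(s),\hat g(\cdot))\big](s)\Big\}.\tag{14}$$

**Part II, Necessity.** Let $\mathcal H(M)\subset L^2(\nu)$ be the span of the vectors $X_1\cdots X_k1$. The letters are closed under adjoints, so $\Omega(M)$ determines all inner products of these vectors.

Suppose $\Omega(M)=\Omega(M')$. Matching words defines an isometry $J:\mathcal H(M')\to\mathcal H(M)$. Extend it by zero on the orthogonal complement, which is invariant under every letter. Then $J1=1$, $J^*1=1$, and $XJ=JX$ for every letter $X$.

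Put $q(s,s')=\nu(s)J(s,s')$. This is a signed coupling of $\nu$ and $\nu'$. Because $J$ commutes with each $E_\chi$, it vanishes unless $s$ and $s'$ have the same type. States of the same type emit the same marks, so Part I applies to the guesses used below.

For $s,s'$ of the same type, define:

- $\Phi(s,s')$ as the brace in (13) for $M$ at $s$, with $\hat f=f^M$ and $\hat g(s)=g^{M'}(s')$;
- $\Phi'(s,s')$ as the brace in (14) for $M'$ at $s'$, with $\hat g=g^{M'}$ and $\hat f(s')=f^M(s)$.

The sum (13) equals $R(M)$ however $s'$ is chosen for each $s$. So $\Phi(s,s')$ does not depend on $s'$, and $\sum q\Phi=R(M)$. Likewise $\sum q\Phi'=R(M')$.

These two sums are equal. The $K$ terms agree because the types agree. For the other terms, write $F_3$ and $F_4$ as sums of products $\varphi(s)\psi(s')$, and use $\langle X\varphi,J\psi\rangle_\nu=\langle\varphi,JX^*\psi\rangle_\nu$. Hence $R(M)=R(M')$.

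**Part II, Sufficiency.** Write $R(M)=R_{\Omega(M)}$. Use the isometries above to identify all spaces $\mathcal H(M)$ with the same statistics $\Omega$, and call the result $\mathcal H_\Omega$. Let $k_s\in\mathcal H_\Omega$ represent evaluation at $s$. Then

$$\langle k_s,1\rangle=1,\qquad E_\chi k_s=\mathbf 1\{\chi(s)=\chi\}\,k_s,\qquad(Xk_\cdot)(s)=X^*k_s,\tag{15}$$

where on the left of the last identity $X$ acts on the state index.

Take $f(s)=g(s)=(\Omega,\chi(s),k_s)$, with guesses ranging over all attainable triples. Splittings leave these values unchanged, because composition with $\phi$ is an isometry that fixes $1$ and commutes with all letters.

For each pair $\Omega,\Omega'$, we claim that there are linear maps $\Gamma_X:\mathcal H_{\Omega'}\to\mathcal H_\Omega$, finitely many of them nonzero, with

$$\sum_X(X\Gamma_X-\Gamma_XX)=(R_\Omega-R_{\Omega'})\,\langle1,\cdot\rangle\,1 .\tag{16}$$

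By finite-dimensional duality, it suffices to show that $(R_\Omega-R_{\Omega'})\langle1,J1\rangle=0$ for every $J$ that commutes with all letters. For such a $J$, both $J1$ and $J^*1$ are fixed by the positive Markov operator $\sum_xP_x$. They are therefore constant, and both constants equal $c=\langle1,J1\rangle$. For each word $\mathsf X$,

$$c\,\langle1,\mathsf X1\rangle_\Omega=\langle1,\mathsf XJ1\rangle=\langle J^*1,\mathsf X1\rangle=c\,\langle1,\mathsf X1\rangle_{\Omega'}.$$

So $c=0$ or $\Omega=\Omega'$, which proves the claim.

For $\alpha=(\Omega,\chi,k)$ and $\beta=(\Omega',\chi',k')$, define

$$F_3(x;\alpha,\beta)=\langle k,\Gamma_{P_x}k'\rangle,\qquad F_4(x;\alpha,\beta)=\langle k,\Gamma_{P_x^*}k'\rangle .$$

Let $\sum'$ denote a sum over the letters $P_x$ and $P_x^*$. We choose the remaining terms of the score so that

$$K_\chi(\alpha,\beta)+{\sum}'\langle k,X\Gamma_Xk'\rangle=R_\Omega,\qquad K_{\chi'}(\alpha,\beta)+{\sum}'\langle k,\Gamma_XXk'\rangle=R_{\Omega'}.\tag{17}$$

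This is possible because $F_0,F_1,F_2$ at $(\alpha,\beta)$ are the free coefficients of a linear function of the type. If $\chi\ne\chi'$, the two types are linearly independent, since both satisfy $\sum_x\chi_x^+=1$, so both equations can be met. If $\chi=\chi'$, pair (16) with $k$ and $k'$. The projection letters contribute zero by (15), so the two equations in (17) coincide.

By (15), the left sides of (17) are the brace in (13) when $\hat f$ is exact, and the brace in (14) when $\hat g$ is exact. In either case $\mathcal L=R$. ∎
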